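# Choosing a Distortion Measure by Its Optimal Encoders: Sufficiency, Noise and Additivity under the Centroid Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study bottleneck problems in which distortion is a divergence between strictly positive distributions on a finite alphabet. Throughout, the divergence vanishes exactly on the diagonal and the mean is assumed to be an optimal reconstruction point. For three or more letters, invariance of its *values* under sufficient transformations is known to force information divergence, up to a factor. We prove that for four or more letters it is enough that sufficient transformations preserve *one optimal encoder at each rate*, and that this fails for three letters. Among divergences defined on all finite alphabets, we then determine those for which relabelling and independent noise preserve an optimal encoder at each rate. They form four classes built from mixtures of Rényi divergences. It follows that a permutation invariant divergence on all finite alphabets is proportional to information divergence if it is additive, or if independent sources can be encoded separately without loss. Separability, smoothness and the data processing inequality are not assumed.

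## I. INTRODUCTION

In a bottleneck problem a variable $X$ is compressed in order to predict another variable $Y$. The information bottleneck method [1] measures the prediction error by information divergence, but its algorithm works for other divergences too [2], so the choice needs a justification. Harremoës and Tishby [3, Thm. 5] gave one: a differentiable Csiszár $f$-divergence for which the mean is always an optimal reconstruction point is proportional to information divergence. Jiao, Courtade, No, Venkat and Weissman [4] showed that, for three or more letters, the $f$-divergence form can be replaced by invariance under sufficient transformations. Versions for loss functions and for $C^*$-algebras appear in [5], [6], while [7] keeps the $f$-divergence form and relaxes the other assumption.

These results require the numerical value of the distortion to be unaffected by irrelevant parts of $Y$. The outcome of a bottleneck problem, however, is an encoder, and a change of values that leaves the best encoders in place does no harm. In this paper the invariance is imposed on optimal encoders only. A similar point of view was taken by Caplin, Dean and Leahy [8] in the theory of rational inattention. There the unknown function is the cost of information, and given utilities fix its scale.

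Let $\Delta_n$ be the set of strictly positive probability vectors on $n$ letters, and let $U_n$ be the uniform one. By a *divergence measure* on $\Delta_n$ we mean any function $d:\Delta_n\times\Delta_n\to[0,\infty)$ such that $d(P,Q)=0$ exactly when $P=Q$. An example is information divergence,
$$D(P\|Q)=\sum_i p_i\log\frac{p_i}{q_i}.$$
We say that $d$ satisfies the *centroid condition* if
$$\sum_j s_j\,d(P_j,Q)\ \ge\ \sum_j s_j\,d(P_j,\bar P)\tag{1}$$
for all $Q$ and all finite mixtures $\bar P=\sum_j s_jP_j$. This is the inequality assumed in [3, Thm. 5].

A *source* is a random variable $X$ on a finite alphabet $\mathbb A$ together with a kernel $\Phi:\mathbb A\to\Delta_n$ that gives the distribution of $Y$. An *encoder* is a Markov kernel from $X$ to a variable $\hat X$ with finitely many values. Its rate is $I(X;\hat X)$. Its distortion is the infimum of $E[d(\Phi(X),i(\hat X))]$ over all maps $i$ into $\Delta_n$. Let $\delta(r)$ be the infimum of the distortion over encoders of rate at most $r$, and call an encoder that attains it *optimal at rate $r$*. Two kernels on $\mathbb A$ are *compatible* if, for every distribution of $X$ and every $r\ge 0$, some encoder is optimal at rate $r$ for both.

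We prove three results about divergence measures that satisfy (1).

- On a single alphabet with $n\ge4$ letters, suppose that any two kernels that can be obtained from each other by processing $Y$ are compatible. Then $d$ is proportional to information divergence (Theorem 3). For such alphabets and divergence measures this strengthens [3, Thm. 5] and [4, Thm. 4]. The bound on $n$ is sharp.
- When $d$ is given on all finite alphabets, we find all cases in which relabelling $Y$ and adjoining independent noise leads to a compatible kernel (Theorem 7).
- When $d$ is given on all finite alphabets and is permutation invariant, additivity forces it to be proportional to information divergence. So does the optimality of separate encoding for independent sources (Theorem 9).

Earlier characterizations by additivity assume separability [3, Thm. 1] or the data processing inequality [9]. The work closest to Theorem 7 is that of Rubboli, Haapasalo and Tomamichel [10] on conditional entropies, and we compare the two in Section IV.

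## II. THE BOTTLENECK EQUATIONS

The link between (1) and Bregman divergences is well known [11], [12]. We include a proof in order to have it without regularity assumptions.

**Lemma 1:** A divergence measure satisfies (1) if and only if
$$d(P,Q)=F(P)-\ell_Q(P),$$
where $F$ is strictly convex and each $\ell_Q$ is an affine function supporting $F$ at $Q$.

*Proof:* If $d$ has this form, the left side of (1) exceeds the right side by $d(\bar P,Q)$.

Conversely, assume (1). Let $\rho$ and $\rho'$ be finitely supported distributions on $\Delta_n$ with the same mean, let $Q_0,Q_1\in\Delta_n$, and put $Q_t=(1-t)Q_0+tQ_1$. Let $\rho_t$ give weight $\varepsilon$ to $\rho$ and weights $(1-\varepsilon)(1-t)$ and $(1-\varepsilon)t$ to two points $V_0$ and $V_1$. For small $\varepsilon>0$ we can choose $V_0,V_1\in\Delta_n$ so that $\rho_t$ has mean $Q_t$ for all $t\in[0,1]$. Put
$$L(t)=\int d(P,Q_t)\,d\rho_t(P),\qquad g(t)=(1-\varepsilon)\big(d(V_1,Q_t)-d(V_0,Q_t)\big).$$
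By (1), $L(u)\le L(t)+(u-t)g(t)$ for all $t,u$. Hence
$$g(u)\le \frac{L(u)-L(t)}{u-t}\le g(t)\qquad (t<u),$$
so $g$ is monotone and $L(1)-L(0)=\int_0^1g$. Replacing $\rho$ by $\rho'$ does not change $g$. Therefore $d(\cdot,Q_1)-d(\cdot,Q_0)$ has the same integral under $\rho$ and $\rho'$, which means that it is affine.

Take $F=d(\cdot,U_n)$ and $\ell_Q=F-d(\cdot,Q)$. The affine function $\ell_Q$ lies below $F$ and meets it only at $Q$. Thus $F$ is strictly convex. ■

We call $F$ a *generator* of $d$. It is determined up to an affine function, and the distortion of an encoder equals
$$E\big[F(\Phi(X))\big]-E\Big[F\big(E[\Phi(X)\mid\hat X]\big)\Big].\tag{2}$$
Both rate and distortion are averages of continuous functions of the conditional distribution of $X$ given $\hat X$. Optimal encoders therefore exist, by compactness and Carathéodory's theorem.

Write $F\sim G$ if $G-cF$ is affine for some $c>0$. By (2), such functions have the same optimal encoders. The bottleneck equations of [1] lead to a strong converse.

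**Lemma 2:** Let $F$ and $G$ be strictly convex on $\Delta_m$, where $m\ge2$. Assume that for every source with $X$ uniform on three letters, and every rate, some encoder is optimal for both $F$ and $G$. Then $F\sim G$.

*Proof:* The points where both functions are differentiable are dense. Choose three distinct such points $P_1,P_2,P_3$ and put $\Phi(x)=P_x$. For $0<r<\log3$, let $W$ be a common optimal encoder with its unused letters removed. Let $q$ be the distribution of $\hat X$ and let $Q_t=E[\Phi(X)\mid\hat X=t]$. Denote supporting functions of $F$ and $G$ by $\ell_Q$ and $\ell'_Q$.

Add three unused letters with reconstruction points $P_1,P_2,P_3$, and put $e(x,t)=F(P_x)-\ell_{Q_t}(P_x)$. For any kernel into the enlarged alphabet, $E[e]$ is at least its distortion, and for $W$ the two are equal. So $W$ minimizes the linear function $E[e]$ under the convex constraint $I(X;\hat X)\le r$. Since $r>0$, there is a Lagrange multiplier $\lambda\ge0$ such that $W$ minimizes $E[e]+\lambda I(X;\hat X)$.

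If $\lambda=0$, the new letters show that this minimum is zero. Then $\hat X$ determines $X$ under $W$, contrary to $r<\log 3$. Hence $\lambda>0$.

The rate of any kernel $W'$ is at most $E[D(W'(\cdot|X)\|q)]$, with equality for $W$. Thus $W$ also minimizes $E[e]+\lambda E[D(W'(\cdot|X)\|q)]$. The unique minimizer of this expression is
$$W(t|x)=\frac{q(t)}{Z(x)}\exp\frac{\ell_{Q_t}(P_x)}{\lambda},$$
where $Z(x)$ normalizes. The same argument applies to $G$, with a multiplier $\lambda'>0$. For any two used letters $t,u$ we obtain
$$\ell'_{Q_t}(P_x)-\ell'_{Q_u}(P_x)=\frac{\lambda'}{\lambda}\big(\ell_{Q_t}(P_x)-\ell_{Q_u}(P_x)\big).\tag{3}$$

Now let $r\uparrow\log3$. The encoder that reveals $X$ with probability $r/\log 3$, and erases it otherwise, shows that $\delta(r)\to0$. For each $x$ we can thus pick a used letter $t(x)$ with $e(x,t(x))\to0$. We have
$$e(x,t)\ge F(P_x)+F(Q_t)-2F\Big(\frac{P_x+Q_t}{2}\Big),$$
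and all $Q_t$ lie in the convex hull of $P_1,P_2,P_3$. Strict convexity therefore gives $Q_{t(x)}\to P_x$. The supporting functions at $Q_{t(x)}$ then converge to the tangents at $P_x$ [13, Sec. 24].

Take $t=t(x)$ and $u=t(3)$ in (3). In the limit we find that
$$\frac{G(P_x)-\ell'_{P_3}(P_x)}{F(P_x)-\ell_{P_3}(P_x)}$$
is the same for $x=1$ and $x=2$. Keeping $P_3$ fixed, we get $G-\ell'_{P_3}=c(F-\ell_{P_3})$ on a dense set, with $c>0$. By continuity this holds everywhere. ■

We also need a simple observation. If $F\circ\pi\sim F$ for every permutation $\pi$ of the letters, then the average of the functions $F\circ\pi$ is symmetric and equivalent to $F$.

## III. SUFFICIENCY

Suppose that $\Phi,\Phi':\mathbb A\to\Delta_n$ satisfy $\Phi'=T\Phi$ and $\Phi=T'\Phi'$ for Markov kernels $T,T'$ on the output alphabet. Each of the two outputs is then sufficient for the other. We say that $d$ satisfies *weak sufficiency* if any two such kernels are compatible.

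If $d$ satisfies (1) and the sufficiency condition of [4], every encoder has the same distortion for $\Phi$ as for $\Phi'$. This covers $f$-divergences and all other divergences that obey the data processing inequality. Weak sufficiency allows the distortions to change, and it does not ask that encoders keep their ranking.

**Theorem 3:** Let $n\ge4$. A divergence measure on $\Delta_n$ satisfies the centroid condition and weak sufficiency if and only if it is a positive multiple of information divergence.

*Proof:* Information divergence has both properties. Conversely, let $d$ have both properties and let $F$ be a generator.

Call a Markov kernel $S:\Delta_m\to\Delta_n$ a *splitting* if it sends the $m$ letters to distributions whose supports partition the $n$ letters. A splitting can be undone by merging letters. So if $S$ and $S'$ are splittings, the kernels $S\Phi$ and $S'\Phi$ are compatible for every $\Phi:\mathbb A\to\Delta_m$. Lemma 2 gives $F\circ S\sim F\circ S'$.

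Permutations are splittings, and so are compositions of splittings. For $2\le m\le n$ there is therefore a symmetric strictly convex function $F_m$ on $\Delta_m$ that is equivalent to every $F\circ S$. In particular $F_n\sim F$. For $2\le m<n$ and $0<t<1$ we have
$$F_{m+1}\big(tp_1,(1-t)p_1,p_2,\dots,p_m\big)=c_m(t)F_m(P)+a_m(t)p_1+b_m(t),\tag{4}$$
with $c_m(t)>0$. The affine term has this form because it is symmetric in $p_2,\dots,p_m$. The functions $F_m$, $p_1$ and $1$ are linearly independent. Hence the coefficients are unique, continuous in $t$, and invariant under $t\mapsto1-t$. By rescaling $F_3,\dots,F_n$ in turn we arrange that $c_m(1/2)=1$.

Since $n\ge4$, we can split twice. For $2\le m\le n-2$, splitting the first letter with ratio $t$ and then the second with ratio $s$ gives $F_{m+2}$ the value
$$c_{m+1}(s)\big[c_m(t)F_m(P)+a_m(t)p_1+b_m(t)\big]+a_{m+1}(s)p_2+b_{m+1}(s).\tag{5}$$
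The order of the two steps is immaterial, so (5) is unchanged when $(t,p_1)$ and $(s,p_2)$ are exchanged. Comparing the coefficients of $F_m$ at $s=1/2$ shows that all $c_m$ equal one function $c$.

We may also split one letter into three. For $(x,y,z)\in\Delta_3$ and $w=y/(1-x)$,
$$\begin{aligned}F_4(px,py,pz,1-p)={}&c(w)\big[c(x)F_2(p,1-p)+a_2(x)p+b_2(x)\big]\\&+a_3(w)(1-x)p+b_3(w).\end{aligned}\tag{6}$$
The left side is symmetric in $x,y,z$. So are, therefore, the coefficients of $F_2$, $p$ and $1$ on the right.

We use the following fact twice. *If $\varphi(t)=\varphi(1-t)$ and $\varphi(x)+\varphi(y/(1-x))$ is symmetric on $\Delta_3$, then $\varphi$ is constant.* Indeed, the hypotheses make the operation
$$(x,u)*(y,v)=\Big(x+y,\ u+v+\varphi\Big(\frac{x}{x+y}\Big)\Big)$$
on $(0,\infty)\times\mathbb R$ commutative and associative. Arrange $(st,0)$, $(s(1-t),0)$, $((1-s)t,0)$ and $((1-s)(1-t),0)$ in a square. Combining them by rows and by columns gives $2\varphi(t)+\varphi(s)=2\varphi(s)+\varphi(t)$, which proves the fact.

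By (6) the fact applies to $\log c$, so $c=1$. The symmetry of (5) now says that
$$(a_{m+1}-a_m)(t)\,p_1+(b_{m+1}-b_m)(t)=(a_{m+1}-a_m)(s)\,p_2+(b_{m+1}-b_m)(s).$$
Taking $s=t$ and $p_1\ne p_2$ shows that all $a_m$ equal one function $a$. It follows that each $b_{m+1}-b_m$ is constant. By (6) the fact then applies to $b_2$, so every $b_m$ is constant.

The coefficient of $p$ in (6) gives the fundamental equation of information,
$$a(x)+(1-x)\,a\Big(\frac y{1-x}\Big)=a(y)+(1-y)\,a\Big(\frac x{1-y}\Big).\tag{7}$$
We solve it by Tverberg's method [14]. Integrate over $y$ in a small interval and substitute $w=y/(1-x)$ and $v=x/(1-y)$. This expresses $a(x)$ through integrals of $a(w)$ and $a(v)v^{-3}$ whose limits and coefficients are smooth in $x$. By induction, $a$ is smooth. Applying $\partial_x\partial_y$ to (7) gives
$$w(1-w)a''(w)=v(1-v)a''(v),$$
and $(w,v)$ ranges over all of $(0,1)^2$. Since $a(t)=a(1-t)$, we get $a(t)=-\kappa H(t,1-t)+\kappa'$ with constants $\kappa,\kappa'$, where $H$ is Shannon entropy. Equation (7) forces $\kappa'=0$.

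Put $G_m=F_m+\kappa H$. Then (4) becomes
$$G_{m+1}\big(tp_1,(1-t)p_1,p_2,\dots,p_m\big)=G_m(P)+b_m.$$
Thus $G_3$ depends only on its last coordinate. It is symmetric, so it is constant, and by induction $G_n$ is constant. Strict convexity gives $\kappa>0$, and hence $F\sim-H$. This generator is differentiable, so each $\ell_Q$ is its tangent and $d$ is a positive multiple of $D$. ■

**Remark 4:** The theorem is false for $n=2$ and $n=3$, where squared Euclidean distance satisfies both conditions. To see weak sufficiency, note that $T'T$ fixes the affine hull of $\Phi(\mathbb A)$ pointwise. If this hull has dimension $n-1$, then $T$ has a stochastic inverse and is a permutation. Otherwise the hull is a point or a line, on which $T$ multiplies all squared distances by one positive constant. In both cases the optimal encoders are unchanged. The threshold is thus four letters for encoders, whereas it is three letters for values [4].

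## IV. INDEPENDENT NOISE

The simplest irrelevant variable is one that is independent of everything else. Adjoining it enlarges the alphabet, so from now on $d$ is given on $\Delta_n$ for every $n\ge2$. We say that $d$ *ignores noise* if $\Phi$ is always compatible with the kernel
$$x\mapsto\pi(\Phi(x)\times R).$$
Here $R\in\Delta_m$ with $m\ge1$, and $\pi$ is any enumeration of the product alphabet. The case $m=1$ is relabelling.

For a positive vector $P$ of length $n$, define the power means
$$M_\alpha(P)=\Big(\frac1n\sum_i(np_i)^\alpha\Big)^{1/\alpha},\qquad \alpha\in[-\infty,\infty],$$
with the usual limits at $0$ and $\pm\infty$. They are nondecreasing in each coordinate, homogeneous of degree one and multiplicative on products. They are concave for $\alpha<1$ and convex for $\alpha>1$, and on $\Delta_n$ strictly so when $\alpha$ is finite.

Put $\omega(\alpha)=-1$ for $\alpha\le1/2$ and $\omega(\alpha)=\alpha/(\alpha-1)$ for $\alpha>1/2$, $\alpha\neq1$, with $\omega(\infty)=1$. For $P\in\Delta_n$ let
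$$K_\alpha(P)=\omega(\alpha)\log M_\alpha(P)\quad(\alpha\ne1),\qquad K_1(P)=D(P\|U_n).$$
This is the Rényi divergence $D_\alpha(P\|U_n)$ for $\alpha\ge1/2$, and $D_{1-\alpha}(U_n\|P)$ for $\alpha\le1/2$. It is continuous in $\alpha\in[-\infty,\infty]$ and additive on products. It is zero if $P$ is uniform and strictly positive otherwise. For a finite positive Borel measure $\mu$ on $[-\infty,\infty]$ we write
$$K_\mu=\int K_\alpha\,d\mu(\alpha),\qquad \Omega(\mu)=\int_{[-\infty,1)}|\omega|\,d\mu .$$

The next lemma adapts an argument of Mu, Pomatto, Strack and Tamuz [9], which is also used in [10]. It rests on a theorem of Turgut [15, Thm. 1], found independently by Klimesh [16]. In our notation the part we need reads: *if $P,Q\in\Delta_n$ and $K_\alpha(P)>K_\alpha(Q)$ for all real $\alpha$, then $P\times R$ majorizes $Q\times R$ for some strictly positive probability vector $R$.*

**Lemma 5:** Let $L$ be a real function on $\bigcup_{n\ge2}\Delta_n$ that is additive on products and zero on uniform distributions. Assume that $L(P)\ge L(Q)$ whenever $P,Q\in\Delta_n$ and $P$ majorizes $Q$. Then $L=K_\mu$ for some $\mu$.

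*Proof:* Suppose that $K_\alpha(P)>K_\alpha(Q)$ for all $\alpha$. After multiplication by uniform distributions, $P$ and $Q$ have the same length, and the quoted theorem gives $L(P)\ge L(Q)$. The same conclusion follows from weak inequalities: compare $P^k\times V$ with $Q^k$, where $V$ is not uniform and powers denote product distributions, and let $k\to\infty$.

Consequently, if $\sum_ia_iK_\alpha(P_i)\ge0$ for all $\alpha$, then $\sum_ia_iL(P_i)\ge0$. For integer coefficients this follows from additivity, and for rational ones by scaling. Real coefficients can be approximated by rationals from above, since $K_\alpha\ge0$.

Thus $L$ defines a positive linear functional on the span of the functions $\alpha\mapsto K_\alpha(P)$ in $C[-\infty,\infty]$. This span contains a strictly positive function. By the M. Riesz extension theorem the functional has a positive extension to $C[-\infty,\infty]$, and the extension is integration against a finite positive measure. ■

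To decide which measures give convex generators, we use distributions in which different ranges of $\alpha$ are governed by different blocks of letters.

**Lemma 6:** Let $t_1<\dots<t_m$ be real numbers with $t_k=1$ for some $1<k<m$, and with $\mu(\{t_j\})=0$ for $j\ne k$. Let $I_0,\dots,I_m$ be the components of $[-\infty,\infty]\setminus\{t_1,\dots,t_m\}$, in increasing order. Put $J=\{0,\dots,m\}\setminus\{k-1,k\}$ and $\sigma_j=\int_{I_j}\omega\,d\mu$ for $j\in J$.

There are affine maps $P_N$ on $(0,\infty)^J\times\mathbb R$ such that, for each $(y,z)$, the vector $P_N(y,z)$ is a strictly positive probability vector for large $N$, and
$$K_\mu(P_N(y,z))-K_\mu(P_N(\mathbf 1,0))\ \longrightarrow\ \Lambda(y,z):=\sum_{j\in J}\sigma_j\log y_j+\mu(\{1\})\,z .$$

*Proof:* Choose $C>0$ larger than all the sums $t_1+\dots+t_j$. The alphabet consists of blocks $j=0,\dots,m$, and block $j$ has
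$$n_j=\big\lceil e^{N(C-t_1-\dots-t_j)}\big\rceil$$
letters. Under $P_N(\mathbf 1,0)$, each letter of block $j$ has probability proportional to $e^{Nj}$. For real $\alpha$ put
$$w_j(\alpha)=\frac{n_je^{N\alpha j}}{\sum_in_ie^{N\alpha i}},$$
so that $w_j(1)$ is the probability of block $j$.

Up to an exponentially small relative error, $w_j(\alpha)$ is proportional to $\exp\big(N\sum_{i\le j}(\alpha-t_i)\big)$. Hence $w_j(\alpha)\to1$ for real $\alpha\in I_j$. Fix an interval $B=[1-\varepsilon,1+\varepsilon]\subset(t_{k-1},t_{k+1})$ with $0<\varepsilon<1/2$. For $j\in J$, the weight $w_j$ is exponentially small uniformly on $B$. Also, $w_{k-1}(1)$ and $w_k(1)$ are exponentially close to $1/2$.

Define $P_N(y,z)$ by multiplying the probabilities in block $j$ by $u_j$, where
$$u_j=y_j\ \ (j\in J),\qquad u_{k-1}=1-\frac{2z}N+\eta,\qquad u_k=1+\frac{2z}N+\eta .$$
Here $\eta$ is the affine function of $(y,z)$ that makes $\sum_jw_j(1)u_j=1$. For fixed $(y,z)$ it is exponentially small.

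Let $f_N(\alpha)=K_\alpha(P_N(y,z))-K_\alpha(P_N(\mathbf 1,0))$. For real $\alpha\ne1$,
$$f_N(\alpha)=\omega(\alpha)\log\Big(\sum_jw_j(\alpha)u_j^\alpha\Big)^{1/\alpha},$$
with the weighted geometric mean at $\alpha=0$. For large $N$ we also have $f_N(-\infty)=-\log y_0$ and $f_N(\infty)=\log y_m$. So $f_N\to\omega\log y_j$ on $I_j$ for $j\in J$, and $f_N\to0$ on $I_{k-1}\cup I_k$. A mean of the $u_j$ lies between their minimum and maximum, so for large $N$ the functions $f_N$ are uniformly bounded outside $B$.

On $B$ put $h(\alpha)=\log\sum_jw_j(\alpha)u_j^\alpha$. Then $h(1)=0$, $f_N(\alpha)=h(\alpha)/(\alpha-1)$ and $f_N(1)=h'(1)$. With $v_j=u_j^\alpha e^{-h(\alpha)}$ we have
$$h'(\alpha)=\sum_jw_j(\alpha)\big[(v_j-1)Nj+v_j\log u_j\big].$$
Uniformly on $B$, the terms with $j\in J$ tend to zero, $h=O(1/N)$, and $v_j=1+O(1/N)$ for $j=k-1,k$. Thus $h'$, and with it $f_N$, is uniformly bounded on $B$. At $\alpha=1$ we have $v_j=u_j$, so $h'(1)\to zk-z(k-1)=z$. Dominated convergence completes the proof. ■

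**Theorem 7:** Let $d$ be a divergence measure on every $\Delta_n$, $n\ge2$, satisfying the centroid condition. Then $d$ ignores noise if and only if there is one function $F$ from the following list such that, for every $n$, the generator of $d$ on $\Delta_n$ is equivalent to $F$.

- (a) $F=K_\mu$, where $\mu((1,\infty])=0$.
- (b) $F=e^{K_\mu}$, where $\mu((1,\infty])=0$.
- (c) $F=-e^{-K_\mu}$, where $\mu([1,\infty])=0$ and $\Omega(\mu)\le1$.
- (d) $F=e^{K_\mu}$, where the restriction of $\mu$ to $[1,\infty]$ is a point mass at some $\gamma\in(1,\infty]$ and $\omega(\gamma)\mu(\{\gamma\})\ge1+\Omega(\mu)$.

In each case $\mu$ is a finite positive measure on $[-\infty,\infty]$ with $\mu(\mathbb R)>0$. Every function in the list is strictly convex on every $\Delta_n$, so all of them occur.

*Proof:* We first show that the listed functions qualify. In case (a) we have $F(P\times R)=F(P)+F(R)$, and in the other cases $F(P\times R)=|F(R)|\,F(P)$. By (2), noise multiplies the distortion of all encoders by one positive constant, so it is ignored.

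For $\alpha\le1$ the function $K_\alpha$ is convex, and strictly so if $\alpha$ is finite. This gives strict convexity in (a) and (b).

For (c) and (d), let $\nu=|\omega|\mu$ on $[-\infty,1)$, a measure of mass $\Omega=\Omega(\mu)$. Let $\bar P$ be the midpoint of $P_0\ne P_1$, and put $\rho_i(\alpha)=M_\alpha(P_i)/M_\alpha(\bar P)$. The average of $\rho_0$ and $\rho_1$ is at most $1$ for $\alpha<1$ and at least $1$ for $\alpha>1$, strictly when $\alpha$ is finite. The weighted inequality between the geometric and arithmetic means gives, in case (c),
$$\frac{F(P_i)}{F(\bar P)}=\exp\int\log\rho_i\,d\nu\ \le\ 1-\Omega+\int\rho_i\,d\nu .$$
In case (d), put $a=\omega(\gamma)\mu(\{\gamma\})$. Then $M_\gamma^a=F\exp\int\log M_\alpha\,d\nu$, and the same inequality gives
$$a\rho_i(\gamma)\ \le\ a-1-\Omega+\frac{F(P_i)}{F(\bar P)}+\int\rho_i\,d\nu .$$
Average over $i$ and use $\mu(\mathbb R)>0$. The average of $F(P_i)/F(\bar P)$ is less than $1$ in case (c), where $F<0$, and greater than $1$ in case (d), where $F>0$. As $F$ is continuous, it is strictly convex.

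Now assume that $d$ ignores noise. By Lemma 2 and the observation after it, we may take symmetric generators $F_n$ with $F_n(U_n)=0$. Lemma 2 also gives, for $P\in\Delta_n$ and $R\in\Delta_m$,
$$F_{nm}(P\times R)=c(n,R)F_n(P)+F_{nm}(U_n\times R)$$
with $c(n,R)>0$. The affine term is constant because it is symmetric in $P$.

Write $c(n,m)$ for $c(n,U_m)$. Then $c(n,mk)=c(n,m)c(nm,k)$. The numbers $\kappa_n=c(2,n)/c(n,2)$ therefore satisfy
$$\frac{\kappa_{nm}}{\kappa_n}=\frac{c(2n,m)\,c(n,2)}{c(nm,2)}=\frac{c(n,2m)}{c(nm,2)}=c(n,m).$$
Put $F=F_n/\kappa_n$ on $\Delta_n$. Then $F(P\times U_m)=F(P)$, and
$$F(P\times R)=\tilde c(n,R)F(P)+F(R)$$
with $\tilde c(n,R)>0$. Replacing $P$ by $P\times U_k$ gives $\tilde c(n,R)=\tilde c(nk,R)$. By symmetry in $n$ and $k$, the factor does not depend on $n$.

Exchanging $P$ and $R$ gives $(\tilde c(R)-1)F(P)=(\tilde c(P)-1)F(R)$. Hence $\tilde c=1+\tau F$ for a constant $\tau$, and
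$$F(P\times R)=F(P)+F(R)+\tau F(P)F(R),\qquad 1+\tau F>0.\tag{8}$$
Put $L=F$ if $\tau=0$, and $L=\operatorname{sign}(\tau)\log(1+\tau F)$ otherwise. Then $L$ is additive and vanishes on uniform distributions. It is an increasing function of the symmetric convex function $F$, so it respects majorization. By Lemma 5, $L=K_\mu$.

If $\mu(\mathbb R)=0$, then $F$ depends only on the largest and smallest probability and is constant on a segment in $\Delta_4$. This contradicts strict convexity, so $\mu(\mathbb R)>0$.

It remains to apply Lemma 6. Convexity is preserved by affine substitutions, positive factors, additive constants and pointwise limits. Unless stated otherwise we use three points $t_1<t_2=1<t_3$, and let $t_1$ and $t_3$ tend to $1$ while avoiding the atoms of $\mu$.

If $\tau=0$, then $\Lambda$ is convex. So $\sigma_3\le0$, and since $\omega>0$ on $(1,\infty]$ we obtain (a).

If $\tau<0$, then $F\sim-e^{-K_\mu}$, so $e^{-\Lambda}$ is concave. Concavity in $z$ gives $\mu(\{1\})=0$. Concavity in $y_j$ gives $0\le-\sigma_j\le1$ for $j=0,3$. We obtain (c).

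If $\tau>0$, then $F\sim e^{K_\mu}$, so $e^\Lambda$ is convex. Its Hessian at $(\mathbf 1,0)$ has the principal minors
$$\sigma_j(\sigma_j-1),\qquad \sigma_i\sigma_j(1-\sigma_i-\sigma_j)\ \ (i\ne j),\qquad -\sigma_j\,\mu(\{1\})^2,$$
and all are nonnegative. If some $\sigma_j$ is positive, it follows that $\sigma_j\ge1$, that no other $\sigma_i$ is positive, that $\sigma_0+\sigma_j\ge1$, and that $\mu(\{1\})=0$.

If $\mu((1,\infty])=0$ we have (b). Otherwise the support of $\mu$ has exactly one point $\gamma$ in $(1,\infty]$. Indeed, two such points could be separated by a fourth number $t_4$, giving $\sigma_3>0$ and $\sigma_4>0$. With three points and $t_3<\gamma$ we have $\sigma_3=\omega(\gamma)\mu(\{\gamma\})>0$. Letting $t_1\uparrow1$ in $\sigma_0+\sigma_3\ge1$ gives (d). ■

**Remark 8:** In class (a), a point mass at $1$ gives information divergence, and a point mass at $0$ gives the Itakura–Saito divergence. The generators $\pm\sum_ip_i^\alpha$ belong to (b) for $\alpha<0$, to (c) for $0<\alpha<1$, and to (d) for $\alpha>1$. Class (d) also contains the norms that generate the pseudospherical scores.

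Exponentials of Rényi mixtures with orders in $[0,\infty]$ were studied in [10]. That paper starts from additivity and invariance under adding letters of probability zero, and it determines the admissible parameters. For positive orders our convexity conditions are the counterpart of that result, and we claim no priority for them. Theorem 7 adds the orders $\alpha\le0$ of the power means, and it derives the product rule (8) from an assumption about optimal encoders.

## V. ADDITIVITY

For block coding one would like the divergence to be *additive*,
$$d(P_1\times P_2,Q_1\times Q_2)=d(P_1,Q_1)+d(P_2,Q_2).$$
One would also like the problem for a block to reduce to the problems for its letters. We say that *separate encoding is optimal* if, for any two independent sources, the joint source $(X_1,X_2)$ with kernel $\Phi_1(x_1)\times\Phi_2(x_2)$ satisfies
$$\delta(r)=\inf_{r_1+r_2=r}\big(\delta_1(r_1)+\delta_2(r_2)\big),\qquad r\ge0.\tag{9}$$
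The first property concerns product distributions only. The second also involves correlated reconstruction points. Under the centroid condition each of them singles out information divergence.

**Theorem 9:** Let $d$ be a divergence measure on every $\Delta_n$, $n\ge2$, that satisfies the centroid condition and is invariant under permutations of the letters. The following are equivalent.

1. $d=cD$ on all alphabets, for one constant $c>0$.
2. $d$ is additive.
3. Separate encoding is optimal.
4. $d(P\times R,Q\times R)=d(P,Q)$ for all $P,Q,R$, and for at least one pair $P=(p,1-p)$, $Q=(q,1-q)$ with $q<\min\{p,1/2\}$,
$$\liminf_{k\to\infty}\frac1k\log d(P^k,Q^k)\le0 .$$

*Proof:* Clearly 1 implies 2, and 2 implies 4.

That 1 implies 3 is classical [17]. The distortion is $c\,(I(X;Y)-I(\hat X;Y))$. If $\hat X$ encodes the joint source, then $\hat X$ and $(\hat X,X_1)$ encode the two separate sources, and
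$$\begin{aligned}I(\hat X;X_1,X_2)&=I(\hat X;X_1)+I(\hat X,X_1;X_2),\\ I(\hat X;Y_1,Y_2)&\le I(\hat X;Y_1)+I(\hat X,X_1;Y_2).\end{aligned}$$
This gives one inequality in (9), and product encoders give the other.

Assume 3 or 4, and take the symmetric generator $F=d(\cdot,U_n)$ on $\Delta_n$. Then $P\mapsto F(P\times R)-F(P)$ is affine. Under 4 this follows from $F(P)=d(P\times R,U_n\times R)$ and Lemma 1. Under 3, take $r=0$ and $\Phi_2\equiv R$ in (9); by (2), the two functions have the same gap in Jensen's inequality for every finite mixture.

By symmetry the affine function is the constant $F(U_n\times R)$. Exchanging the factors shows that this constant equals $F(R)$. So (8) holds with $\tau=0$, and the proof of Theorem 7 gives $F=K_\mu$ with $\mu((1,\infty])=0$. If also $\mu([-\infty,1))=0$, then $F=cK_1$ and 1 holds. We suppose that $\mu([-\infty,1))>0$ and show that both 4 and 3 fail.

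Let $P,Q$ be any binary pair with $q<\min\{p,1/2\}$. For $\alpha<1$ put
$$A_\alpha=\frac{pq^{\alpha-1}+(1-p)(1-q)^{\alpha-1}}{q^\alpha+(1-q)^\alpha},\qquad A_{-\infty}=\frac pq .$$
Then $A_\alpha>1$, because $(p-q)\big(q^{\alpha-1}-(1-q)^{\alpha-1}\big)>0$. The two-sided derivative of $\log M_\alpha$ at $Q^k$ in the direction $P^k-Q^k$ is $A_\alpha^k-1$. This holds also for $\alpha=-\infty$, since $Q^k$ has a unique smallest entry. The corresponding derivative of $K_1$ is $k$ times its value for $k=1$.

By convexity, the difference quotients of $K_\alpha$ for small steps lie between those for two fixed steps of opposite sign, which are bounded in $\alpha$. We may therefore differentiate $K_\mu$ under the integral sign. Every supporting function has the resulting slope along this line, so
$$d(P^k,Q^k)=k\,d(P,Q)+\int_{[-\infty,1)}|\omega(\alpha)|\big(A_\alpha^k-1-k(A_\alpha-1)\big)\,d\mu(\alpha).$$
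The integrand is nonnegative and $|\omega|\ge1$. For some $\varepsilon>0$ we have $A_\alpha\ge1+\varepsilon$ on a set of positive measure. Hence $d(P^k,Q^k)$ grows exponentially, and 4 fails.

For 3, let $X$ be uniform on $\{0,1\}$, with $\Phi(0)=(1/6,5/6)$ and $\Phi(1)=P=(1/2,1/2)$. The mean is $Q=(1/3,2/3)$, so $A_\alpha>1$ as above. The gain $g(r)=\delta(0)-\delta(r)$ tends to $0$ with $r$, by Pinsker's inequality and because $F$ is Lipschitz on the segment from $\Phi(0)$ to $\Phi(1)$. If (9) held, then for $k$ independent copies the gain at rate $\log2$ would be at most
$$k\,g(\varepsilon)+\delta(0)\,\frac{\log2}{\varepsilon}$$
for every $\varepsilon>0$, since at most $(\log 2)/\varepsilon$ copies can receive a rate above $\varepsilon$. It would thus be $o(k)$.

We show that a single bit gains an amount linear in $k$. Let $k$ be odd and let $\hat X$ be the majority of $X_1,\dots,X_k$. Let $Q_0$ and $Q_1$ be the conditional distributions of $(Y_1,\dots,Y_k)$ given $\hat X=0$ and $\hat X=1$. By (2) the gain is $\int\Gamma_k\,d\mu$, where
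$$\Gamma_k(\alpha)=\tfrac12K_\alpha(Q_0)+\tfrac12K_\alpha(Q_1)-kK_\alpha(Q).$$
This is nonnegative for $\alpha\le1$, by convexity.

For $0<\theta<1$, the indicator of $\hat X=0$ is at most $\prod_i\theta^{X_i-1/2}$. Coordinatewise we therefore have
$$Q_0\le2V_\theta^k,\qquad Q_1\le2Q^k,\qquad\text{where } V_\theta=\tfrac12\big(\theta^{-1/2}\Phi(0)+\theta^{1/2}\Phi(1)\big).$$
For $\alpha<1$ it follows that
$$\Gamma_k(\alpha)\ge|\omega(\alpha)|\Big(\frac k2\log\frac{M_\alpha(Q)}{M_\alpha(V_\theta)}-\log2\Big).$$
At $\theta=1$, the vector $V_\theta$ equals $Q$ and has derivative $(P-Q)/2$. So $\log M_\alpha(V_\theta)$ has derivative $(A_\alpha-1)/2>0$ there. For each $\alpha<1$ we can thus choose $\theta<1$ with $M_\alpha(V_\theta)<M_\alpha(Q)$, which gives $\liminf_k\Gamma_k(\alpha)/k>0$. By Fatou's lemma, $\liminf_k\frac1k\int\Gamma_k\,d\mu>0$. Hence 3 fails. ■

## VI. CONCLUSION

The table collects the results. Every row concerns divergence measures on strictly positive distributions that satisfy the centroid condition.

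| Further property | Alphabets | Divergence measures |
|---|---|---|
| Weak sufficiency | One, with $n\ge4$ | Multiples of information divergence |
| Weak sufficiency | One, with $n=2$ or $3$ | Include squared Euclidean distance |
| Noise is ignored | All | The four classes of Theorem 7 |
| Permutation invariance and additivity | All | Multiples of information divergence |
| Permutation invariance and optimal separate encoding | All | Multiples of information divergence |

We have not determined the full class allowed by weak sufficiency on three letters. Asking only that independent noise should not affect the choice of encoder leaves a large family, which contains many familiar scoring rules. With four or more letters, asking the same of all sufficient transformations leaves only the information bottleneck.

## REFERENCES

[1] N. Tishby, F. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conf. on Communication, Control and Computing*, pp. 368–377, 1999.

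[2] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, pp. 1705–1749, 2005.

[3] P. Harremoës and N. Tishby, "The information bottleneck revisited or how to choose a good distortion measure," in *Proc. IEEE Int. Symp. Inform. Theory*, 2007.

[4] J. Jiao, T. A. Courtade, A. No, K. Venkat, and T. Weissman, "Information measures: the curious case of the binary alphabet," *IEEE Trans. Inform. Theory*, vol. 60, pp. 7616–7626, 2014.

[5] J. Jiao, T. A. Courtade, K. Venkat, and T. Weissman, "Justification of logarithmic loss via the benefit of side information," *IEEE Trans. Inform. Theory*, vol. 61, pp. 5357–5365, 2015.

[6] P. Harremoës, "Divergence and sufficiency for convex optimization," *Entropy*, vol. 19, art. 206, 2017.

[7] J. Bec, T. Le Corre, and A. Garivier, "On minimum divergence for distribution reconstruction," arXiv:2610.21872, 2026.

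[8] A. Caplin, M. Dean, and J. Leahy, "Rationally inattentive behavior: characterizing and generalizing Shannon entropy," *J. Political Economy*, vol. 130, pp. 1676–1715, 2022.

[9] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, pp. 475–506, 2021.

[10] R. Rubboli, E. Haapasalo, and M. Tomamichel, "A complete characterisation of conditional entropies," arXiv:2601.23213, 2026.

[11] A. Banerjee, X. Guo, and H. Wang, "On the optimality of conditional expectation as a Bregman predictor," *IEEE Trans. Inform. Theory*, vol. 51, pp. 2664–2669, 2005.

[12] R. Frongillo and I. A. Kash, "Vector-valued property elicitation," in *Proc. 28th Conf. on Learning Theory*, 2015.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[14] H. Tverberg, "A new derivation of the information function," *Math. Scand.*, vol. 6, pp. 297–298, 1958.

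[15] S. Turgut, "Necessary and sufficient conditions for the trumping relation," arXiv:0707.0444, 2007. See also "Catalytic transformations for bipartite pure states," *J. Phys. A*, vol. 40, pp. 12185–12212, 2007.

[16] M. Klimesh, "Inequalities that collectively completely characterize the catalytic majorization relation," arXiv:0709.3680, 2007.

[17] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inform. Theory*, vol. 21, pp. 493–501, 1975.
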